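# Uniform-in-time global convergence of a fixed swarm in second-order Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that unmodified second-order Consensus-Based Optimization (CBO), with isotropic noise and a fixed number of particles, approaches the global minimizer from any configuration of distinct particles. At all large times the mean-square error of the consensus point is at most $C/\alpha$, where $\alpha$ is the inverse temperature, and this order is exact. Neither $C$ nor the required swarm size depends on $\alpha$ or on the initial data. The waiting time is polynomial in $\alpha$.

The condition on the noise is $0<s<1$, where $s$ is the tail index of a linear random oscillator. It can be met for every mass, friction and dimension. The threshold $s=1$ is sharp: for $s>1$, the swarm can be trapped near any point. Since the swarm size is fixed, the proof uses no mean-field approximation. It treats the consensus point as an arbitrary adapted control.

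## 1 Introduction

### 1.1 Global Optimization via Interacting Particles

Particle Swarm Optimization [1] and CBO [2] minimize a non-convex function $f:\mathbb R^d\to\mathbb R$ using only its values. Particles are drawn toward a current guess of the minimizer and perturbed by noise proportional to their distance from it. The noise vanishes when the particles agree, so the swarm may come to rest far from the minimizer. This is called premature convergence.

We ask whether the unmodified algorithm can avoid it with a fixed swarm, an arbitrary initialization and an infinite time horizon.

### 1.2 First-Order CBO and Known Results

Mean-field convergence of first-order CBO was proved for well-prepared data in [3], and for initial laws charging every neighbourhood of the minimizer in [4]. The positivity results of [5, 6] remove the support condition, and [7] gives strong estimates for the discrete algorithm. In this approach $\alpha$ is chosen after the initial law, the swarm size is chosen after $\alpha$, and the particle estimate holds at a finite time. Consensus for a fixed swarm is studied in [8, 9], and a uniform-in-time mean-field limit at small noise is proved in [10].

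Global guarantees over infinite horizons have been obtained by changing the algorithm, notably by adding noise that does not vanish [11, 12, 13]. Premature collapse of the original dynamics is an explicit motivation in [13].

### 1.3 Second-Order CBO

Grassi and Pareschi [14] derived from Particle Swarm Optimization the system

$$
dX^j_t=V^j_t\,dt,\qquad m\,dV^j_t=-\gamma V^j_t\,dt-(X^j_t-M_t)\,dt+\sigma|X^j_t-M_t|\,dW^j_t,\tag{1.1}
$$

written here with isotropic noise, where $j=1,\dots,J$ and

$$
M_t=\frac{\sum_jX^j_te^{-\alpha f(X^j_t)}}{\sum_je^{-\alpha f(X^j_t)}}.
$$

Mean-field convergence of such models is known for well-prepared data [15], and for a discrete version with a noise floor [16]. Our starting point is the work of Ha, Hoffmann and Kim [17], who prove uniform-in-time propagation of chaos for (1.1) at high friction and small noise.

### 1.4 Why the Small-Noise Argument Does Not Extend

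The analysis in [17] separates internal fluctuations, whose moments decay exponentially, from an undamped translation mode. The same decay limits how far a concentrated swarm can travel. Theorem 3.2 shows that in this regime no choice of $\alpha$ works for all initial data.

We therefore work where the first moment of the fluctuations grows while small fractional moments still decay. Let $s$ be the order at which the behaviour changes. Two heuristics point to the threshold $s=1$.

* A cluster of width $w$ needs a time of order $1/w$ to travel a unit distance. It sends a particle to unit distance at a rate of order $w^s$. If $s<1$, it explores before it drifts.
* The farthest of $J$ particles reaches distance $wJ^{1/s}$ and shifts the mean by $wJ^{1/s-1}$. If $s<1$, this shift reinflates the cluster.

The difficulty is that $M_t$ depends on the particles very sensitively when $J$ is fixed and $\alpha$ is large. We prove rigorous versions of both statements without assuming any regularity of $M_t$.

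### 1.5 Literature Context

Moment Lyapunov exponents and homogeneous Lyapunov functions are classical [18, 19]. Their link with power-law tails is due to Kesten [20] and, for diffusions, to Baxendale and Stroock [21]. The test function in Lemma 5.1 is in the spirit of the mass lower bound in [4]. The last step of Lemma 5.5 is a form of Pliss's lemma [22]. Schmitt and Wanka [23] used the regeneration of a swarm's spread to prove convergence to local optima, in dimension one and for a modified algorithm in higher dimension.

### 1.6 Our Contributions

1. If $0<s<1$, a swarm whose size does not depend on $\alpha$ achieves mean-square error $O(1/\alpha)$ at all large times, from any distinct initial states (Theorem 3.1).
2. If $s>1$, every consensus state is stable (Theorem 3.2).
3. The window $0<s<1$ is non-empty for all $d,m,\gamma$. For heavy particles in dimension one it is asymptotically $8\gamma/3<\sigma^2<4\gamma$ (Proposition 3.3).

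**Future directions.** We do not estimate how the swarm size depends on the dimension. Anisotropic noise for $d\ge2$, time discretization, and the cases $s\in\{0,1\}$ are not treated.

**Plan of the paper.** Section 2 fixes the setting and Section 3 states the results. Section 4 proves the two theorems, using the auxiliary results of Section 5. Appendix A treats the linear oscillator.

## 2 Mathematical Setting

### 2.1 Assumptions

**Assumption 1.** There are $x_*\in\mathbb R^d$ and $0<c_f\le L_f$ such that, for all $x,y$,

$$
f(x)-f(x_*)\ge c_f|x-x_*|^2,\qquad |f(x)-f(y)|\le L_f\big(|x-x_*|+|y-x_*|\big)|x-y|.
$$

This allows any number of local minima, and it covers the Rastrigin function. The coefficients of (1.1) are locally Lipschitz with linear growth, so there is a unique strong solution.

Let $B$ be a $d\times d$ matrix of independent Brownian motions, and let $\Phi_t$ be the fundamental matrix of

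$$
dX=V\,dt,\qquad m\,dV=-\gamma V\,dt-X\,dt+\sigma\,(dB)X.\tag{2.1}
$$

A solution of (2.1) has the law of one particle of (1.1) with $M\equiv0$. Define

$$
\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbf E\|\Phi_t\|^p,\qquad s=\sup\{p\ge0:\Lambda(p)\le0\}.
$$

The limit exists by submultiplicativity and is convex in $p$. By Lemma A.1, $\Lambda<0$ on $(0,s)$ and $\Lambda>0$ on $(s,\infty)$. The *tail index* $s$ depends only on $d,m,\gamma,\sigma$.

### 2.2 Shifted Variables and Controlled Groups

Put $U=mV/\gamma$, $Y=X+U$ and $Z=(Y,U)$, and measure time in units of $\gamma$. With $\beta=\gamma^2/m$ and $\varsigma=\sigma/\sqrt\gamma$, the system becomes

$$
dY^j=-(X^j-M)\,dt+\varsigma|X^j-M|\,dW^j,\qquad dU^j=-\beta U^j\,dt+dY^j.\tag{2.2}
$$

Here $X^j=Y^j-U^j$ and $\dot X^j=\beta U^j$. We write $\mathcal L_M$ for the one-particle generator, and express $\Phi_t$ in these variables.

Without force and noise, a particle follows the *glide* $\Gamma_t(y,u)=(y,e^{-\beta t}u)$. Integration by parts gives

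$$
|Z_t-\Gamma_tZ_0|\le3\sup_{t'\le t}|Y_{t'}-Y_0|.\tag{2.3}
$$

A *control* is any progressively measurable $M$ with locally square-integrable paths. A *group* is a family of $n$ solutions of (2.2) with a common control and independent Brownian motions. Its mean is $\bar Z$, which also satisfies (2.3), and $\tilde Z^j=Z^j-\bar Z$. Its diameter is $\ell=\max_{i,j}|Z^i-Z^j|$, and its *activity* is

$$
\mathcal A_t=\int_0^t\frac1n\sum_j|X^j-M|^2=\int_0^t\Big(\frac1n\sum_j|\tilde X^j|^2+|\bar X-M|^2\Big).
$$

By (2.3) and Doob's inequality, every stopping time $\zeta\le T$ satisfies

$$
\mathbf E\sup_{t\le\zeta}|\bar Z_t-\Gamma_t\bar Z_0|^2\le\frac1n\sum_j\mathbf E\sup_{t\le\zeta}|Z^j_t-\Gamma_tZ^j_0|^2\le C_T\,\mathbf E\mathcal A_\zeta.\tag{2.4}
$$

Each particle can be coupled to a copy of $\Phi$. Take a unit vector $e$ with $X-M=|X-M|e$ and an independent matrix Brownian motion $B'$. Set $dB=dW\,e^{\top}+dB'(I-ee^\top)$, so that $|X-M|\,dW=(dB)(X-M)$. The Burkholder–Davis–Gundy (BDG) inequality on successive short intervals then gives

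$$
\mathbf E\sup_{t\le\zeta}|Z_t-\Phi_tZ_0|^k\le C_T\,\mathbf E\Big(\int_0^\zeta|M|^2\Big)^{k/2},\qquad1\le k\le2.\tag{2.5}
$$

We use three conventions.

* Controlled groups may be dilated, and a glide may be subtracted from all their members. Both operations only change the control.
* An estimate valid for all controls and initial states may be applied conditionally at a stopping time.
* If a bound on $M$ holds only up to a stopping time, we apply the estimate to an auxiliary system whose control is changed after that time.

### 2.3 Lyapunov Functionals

In the rest of this section and in Section 5, Assumption 1 holds and $0<s<1$. Fix

$$
0<q<s<p<r<1.
$$

Unless stated otherwise, constants depend only on these exponents and on $d,m,\gamma,\sigma,L_f/c_f$. Subscripts indicate further dependence.

**Lemma 2.1.** For $k\in\{q,p,2\}$ there is a $k$-homogeneous function $\Psi_k\asymp|z|^k$, smooth away from $0$, with $\Psi_2$ a quadratic form. There are $\lambda>0$ and $K_0\ge1$ such that $\mathcal L_0\Psi_2\ge\lambda\Psi_2$ and

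$$
\mathcal L_M\Psi_q\le-\lambda\Psi_q,\qquad\mathcal L_M\Psi_p\ge\lambda\Psi_p\qquad\text{for }|z|\ge K_0|M|,\ z\ne0.\tag{2.6}
$$

*Proof.* By Lemma A.1, for large $T$ we have $\mathbf E|\Phi_Tz|^q\le\frac12|z|^q$, and $\mathbf E|\Phi_Tz|^k\ge2|z|^k$ for $k=p,2$. Following [18], put $\Psi_k(z)=\int_0^T\mathbf E|\Phi_tz|^k\,dt$. This is smooth away from $0$ because $\Phi_t$ and $\Phi_t^{-1}$ have all moments. It satisfies $\mathcal L_0\Psi_k=\mathbf E|\Phi_Tz|^k-|z|^k$. By homogeneity, $|(\mathcal L_M-\mathcal L_0)\Psi_k|\le C|M||z|^{k-1}$ for $|M|\le|z|$. ∎

Fix a smooth positive function $\Psi$ that is constant on $\{|z|\le1\}$ and equals $\Psi_q$ on $\{|z|\ge2\}$. Put $\Psi^b(z)=b^q\Psi(z/b)\asymp(b+|z|)^q$. By (2.6),

$$
\mathcal L_M\Psi^b\le-\lambda\Psi^b+C_K(b+|M|)^q\qquad\text{if }|M|\le K(b+|z|).\tag{2.7}
$$

### 2.4 Normalization and Notation

Translate so that $x_*=0$ and $f(0)=0$, and take $(\log J/(\alpha c_f))^{1/2}$ as the unit of length. After rescaling $f$, we may assume

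$$
c_f=1,\qquad\alpha=\log J.
$$

The ratio $L_f/c_f$ is unchanged. With $\langle z\rangle=(1+|z|^2)^{1/2}$, define for the whole swarm

$$
\rho=\min_j\langle Z^j\rangle,\qquad\rho^*=\max_j\langle Z^j\rangle,\qquad S^2=\sum_j|\tilde Z^j|^2.
$$

Let $z_{(1)}\le\dots\le z_{(J)}$ be the ordered entries of $\mathbf z=(\langle Z^j\rangle)_j$. The median $z_{(\lceil J/2\rceil)}$ is denoted by $a$. The geometric mean of the entries $z_{(i)}$ with $i\ge\lceil J/2\rceil$ is denoted by $R=R(\mathbf z)$. Thus $1\le\rho\le a\le R\le\rho^*$.

**Lemma 2.2.** With $K_*=\sqrt{2L_f}$, the consensus point satisfies

$$
|M|\le K_*\rho,\qquad|M-\bar X|\le2S,\qquad|M-\bar X|\le S/J^2\ \text{ if }S\rho\le c_J.\tag{2.8}
$$

*Proof.* The normalized weights $w_j$ have entropy at most $\log J$. Hence

$$
|M|^2\le\sum_jw_jf(X^j)\le\min_jf(X^j)+\frac{\log J}\alpha\le L_f\min_j|X^j|^2+1.
$$

The second bound holds because $M$ is a convex combination of the positions. If $S\rho\le1$, the oscillation of $f$ over the swarm is at most $CS\rho$. Then $|w_j-1/J|\le C_JS\rho$, which gives the third bound. ∎

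Call an Itô process *tame* if its drift and volatility are bounded. If $\log\xi$ is tame, then $\sup_{t\le T}(\xi_t/\xi_0)^{\pm1}$ has bounded moments of every order. Itô's formula and (2.8) give the following facts.

* Each $\log\langle Z^j\rangle$ is tame, uniformly in $J$.
* The process $\log S$ is tame, with bounds depending on $J$.
* For controls with $|M-\bar X|\le S/J^2$, the process $\log S$ is tame uniformly in $J$.

### 2.5 Proof Strategy

Lemma 5.4 shows that a large group cannot leave a ball around the minimizer before one of its members makes a long excursion. By Lemma 5.1, each such excursion has a fixed chance of ending much closer to the minimizer. The consensus point then follows that particle, by (2.8), and the swarm contracts. Lemma 5.5 prevents collapse and so bounds the wait for an excursion. Proposition 5.7 organizes these facts into *rounds*, during which $R^{12}$ contracts in expectation. A renewal argument turns this into a bound at every time.

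## 3 Main Results

### 3.1 Uniform-in-Time Global Convergence

For a deterministic initial configuration, let $R_{\rm in}=\max_j(|X^j_0-x_*|+|V^j_0|)$, and let $\ell_{\rm in}$ be its diameter in phase space.

**Theorem 3.1.** Let Assumption 1 hold and let $0<s<1$. There is $J_0=J_0(d,m,\gamma,\sigma,L_f/c_f)$ with the following property. For every $J\ge J_0$, every $\alpha>0$ and all pairwise distinct initial states $(X_0^j,V_0^j)$, the solution of (1.1) satisfies

$$
\mathbf E|M_t-x_*|^2\le\frac C\alpha\left(1+\frac{(\alpha R_{\rm in}^2)^6+(\alpha\ell_{\rm in}^2)^{-1/2}}{(1+t)^2}\right)\qquad\text{for all }t\ge0.\tag{3.1}
$$

Moreover, for every $k\in(0,s)$ and every $j$,

$$
\limsup_{t\to\infty}\mathbf E|M_t-x_*|^2\ge\frac c\alpha,\qquad\limsup_{t\to\infty}\mathbf E\big(|X^j_t-x_*|+|V^j_t|\big)^k\le C_k\alpha^{-k/2}.\tag{3.2}
$$

The positive constants depend on $J,d,m,\gamma,\sigma,c_f,L_f$, but not on $\alpha$, $t$ or the initial states.

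Fix the swarm and its initial states, and take $\alpha=\varepsilon^{-2}$. Then $\mathbf Ef(M_t)-f(x_*)=O(\varepsilon^2)$ uniformly over $t\ge\varepsilon^{-6}$. We have not optimized the exponent $6$.

### 3.2 Sharpness of the Threshold

**Theorem 3.2.** Let $s>1$ and $J\ge J_1(d,m,\gamma,\sigma)$. Let $f$ be locally Lipschitz, and let $\alpha,\delta>0$ and $x_0\in\mathbb R^d$. If $\max_j(|X_0^j-x_0|+|V_0^j|)$ is small enough, then with probability at least $1-\delta$ all particles stay within $\delta$ of $x_0$ forever and converge to a common point.

Under Assumption 1 and for large $J$, the long-time mean-square error, maximized over distinct initial states, is therefore of order $1/\alpha$ when $0<s<1$. It is infinite when $s>1$.

**Proposition 3.3.**

1. If $d\sigma^2\le2\gamma$, then $s\ge2$.
2. For all $d,m,\gamma$, the set of $\sigma$ with $0<s<1$ is open and non-empty.
3. If $d=1$ and $\sigma^2<4\gamma$, then $s\to8\gamma/\sigma^2-2$ as $m\to\infty$.

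**Remark.** For isotropic noise, the admissibility conditions of [17] imply $d\sigma^2<\gamma/6$, so they fall under Theorem 3.2. In dimension one the window exists only because of inertia: the first-order equation $dX=-X\,dt+\sigma X\,dW$ has $s=1+2/\sigma^2>1$ for every $\sigma$.

## 4 Proofs of the Main Results

### 4.1 Proof of Theorem 3.1

We use the normalization of Section 2.4. Constants may depend on $J$.

**Step 1: a Lyapunov function for the rounds.** Let $\Upsilon\asymp S^{-\vartheta}$ be the function of Corollary 5.6, and put

$$
\mathcal H=\Upsilon+\sum_j\Psi^1(Z^j)\asymp S^{-\vartheta}+(\rho^*)^q.
$$

By that corollary, (2.7) and (2.8),

$$
\text{the drift of }\mathcal H\text{ is at most }-c\mathcal H+C\rho.\tag{4.1}
$$

Proposition 5.7 provides a stopping time $\tau\ge1$ with

$$
\mathbf ER_\tau^{12}\le\tfrac12R_0^{12}+C(\rho_0^*)^q,\quad\mathbf E\tau^4\le C\big(R_0^3+\log(2+\mathcal H_0)\big)^4,\quad\mathbf E\sup_{t\le\tau}\rho_t^4\le CR_0^4.\tag{4.2}
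$$

Apply (4.1) on $[0,1]$ and on $[1,\tau]$, and then use the Cauchy–Schwarz inequality:

$$
\mathbf E\mathcal H_\tau\le e^{-c}\mathcal H_0+C\,\mathbf E\int_0^\tau\rho_t\,dt\le e^{-c}\mathcal H_0+CR_0\big(R_0^3+\log(2+\mathcal H_0)\big).
$$

For any $\varepsilon>0$, the last term is at most $\varepsilon(R_0^{12}+\mathcal H_0)+C_\varepsilon$. Hence, for $K$ large, the function $\mathcal V=R^{12}+K\mathcal H$ satisfies

$$
\mathbf E\mathcal V_\tau\le(1-c')\mathcal V_0+C,\qquad\mathbf E\tau^4+\mathbf E\sup_{t\le\tau}\rho_t^4\le C\mathcal V_0.
$$

**Step 2: renewal.** Run rounds one after another, with endpoints $0=t_0<t_1<\cdots$. Lemma 5.2(a) ensures that Proposition 5.7 applies at each $t_i$. For a large constant $\mathcal V_*$, let $\nu$ be the first $i\ge1$ with $\mathcal V_{t_i}\le\mathcal V_*$. Step 1 gives

$$
\mathbf E[\mathcal V_{t_i};\,i<\nu]\le C\theta^i\mathcal V_0\qquad\text{for some }\theta<1.
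$$

Summing over $i$, with Minkowski's inequality for the durations, yields $\mathbf Et_\nu^4+\mathbf E\sup_{t\le t_\nu}\rho_t^4\le C\mathcal V_0$. By the Cauchy–Schwarz and Markov inequalities,

$$
\mathbf E[\rho_t^2;\,t<t_\nu]\le C\mathcal V_0(1+t)^{-2}.
$$

Let $\zeta_1<\zeta_2<\cdots$ be the times $t_i$, $i\ge1$, at which $\mathcal V\le\mathcal V_*$. They are at least $1$ apart. Decomposing according to the last of them before $t$ gives

$$
\mathbf E\rho_t^2\le\frac{C\mathcal V_0}{(1+t)^2}+C\mathcal V_*\,\mathbf E\sum_{\zeta_l\le t}(1+t-\zeta_l)^{-2}\le\frac{C\mathcal V_0}{(1+t)^2}+C.
$$

We have $|M|\le K_*\rho$ and $\mathcal V_0\le C((\rho_0^*)^{12}+S_0^{-1})$. Undoing the normalization proves (3.1).

**Step 3: proof of (3.2).** Let $\mu=\limsup_t\mathbf E|M_t|^2$, and choose $T$ with $\mathbf E\|\Phi_T\|^k\le\frac12$. Since $k<1$, (2.5) and Jensen's inequality give

$$
\mathbf E|Z^j_{t+T}|^k\le\tfrac12\mathbf E|Z_t^j|^k+C_k\sup_{t'\ge t}\big(\mathbf E|M_{t'}|^2\big)^{k/2}.
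$$

Thus $\limsup_t\mathbf E|Z_t^j|^k\le C_k\mu^{k/2}$, which is the upper bound. By (4.1) and Step 2, $\limsup_t\mathbf ES_t^{-\vartheta}\le C$. Jensen's inequality then gives $\liminf_t\mathbf ES_t^q\ge c$. Taking $k=q$, we obtain $\mu\ge c$. ∎

### 4.2 Proof of Theorem 3.2

Fix $k\in(1,2]$ with $k<s$, and $T$ with $4^k\mathbf E\|\Phi_T\|^k\le\frac14$. Put $F^k=J^{-1}\sum_j|\tilde Z^j|^k$.

First consider any control with $|M-\bar X|\le\eta F$, where $\eta\le1$. Subtract a glide so that $\bar Z_0=0$, and let

$$
\Sigma=\frac1J\sum_j\mathbf E\sup_{t\le T}|Z_t^j|^k,\qquad\mu=\mathbf E\sup_{t\le T}\big(|\bar Z_t|+|M_t|\big)^k.
$$

By (2.5), $\Sigma\le C(F_0^k+\mu)$. The drift of $\bar Y$ has norm at most $\eta F$. Since $k\le2$, BDG bounds the $k$-th moment of the supremum of its martingale part by

$$
CJ^{-k}\sum_j\mathbf E\sup_{t\le T}|X^j_t-M_t|^k\le CJ^{1-k}\Sigma.
$$

Hence (2.3) gives $\mu\le C(\eta^k+J^{1-k})\Sigma$. For $\eta$ small and $J$ large, it follows that $\Sigma\le CF_0^k$ and

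$$
\mathbf EF_T^k\le4^k\mathbf E\|\Phi_T\|^kF_0^k+C\mu\le\tfrac12F_0^k.
$$

Iterating, we obtain

$$
\sum_{i\ge0}\mathbf E\sup_{iT\le t\le(i+1)T}\big(F_t+|\bar Y_t-\bar Y_{iT}|\big)\le CF_0.
$$

So $F_t\to0$ and $\bar Y_t$ converges, almost surely. Since $\dot{\bar X}=\beta(\bar Y-\bar X)$, all positions converge to the same limit. By (2.3) and Markov's inequality, the swarm stays in any prescribed neighbourhood of $(x_0,0)$ with probability at least $1-\delta$, if it starts close enough to that point.

For (1.1), local Lipschitz continuity gives $|M-\bar X|\le C_{J,\alpha,f,x_0}F^2\le\eta F$ in a small neighbourhood of $(x_0,0)$. Replace $M$ by $\bar X$ after the exit time from this neighbourhood, and apply the above. ∎

## 5 Auxiliary Results

### 5.1 Holding and Steering Particles

**Lemma 5.1.** There is $K_1\ge K_0$ such that the following holds for controls with $|M|\le1$ and for $\chi\in(0,1]$.

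(a) If $n$ particles start in the unit ball, then with probability at least $1-C_{\chi,N}/n$ one of them satisfies $|Z_t|<|Z_0|+\chi$ on $[0,N]$.

(b) There is $N_1=N_1(\chi)\ge1$ with the following property for $N\ge N_1$. A *trial* consists of a stopping time $\zeta$ and a particle, chosen at that time, with $K_1\le|Z_\zeta|\le2K_1$. It occupies $[\zeta,\zeta+N)$, and it *succeeds* if $|Z|\le\chi$ on $[\zeta+N_1,\zeta+N]$. Consider $n$ trials, where trials of the same particle do not overlap. The probability that all start and none succeeds is at most $C_{\chi,N}/n$.

*Proof.* Consider one particle, started at time $0$. Choose a Lipschitz path $y_t$ with $y_0=Y_0$, and let $du=-\beta u\,dt+dy$ with $u_0=U_0$. Until $Y$ leaves the tube $|Y_t-y_t|<\chi/4$, the computation behind (2.3) gives $|Z_t-(y_t,u_t)|\le3\chi/4$.

In (a), take $y$ constant. For (b), note that the positions of a glide at times $0$ and $1$ determine it. So, for $K_1$ large, one of these positions has norm at least $5$, say the one at time $t_1$. Keep $y$ constant until $t_1$, move it linearly to $0$ during $[t_1,t_1+h]$, and leave it there.

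The path $u$ is bounded independently of $h$. For a small fixed $h$, we therefore have $|y-u|\ge4$ during the move, and so $|X-M|\ge1$ there while the particle is in the tube. Choose $N_1$ so that $|(y_t,u_t)|\le\chi/4$ for $t\ge N_1$.

In both cases it suffices to stay in the tube until time $N$. Inside the tube, $g=|X-M|$ satisfies $g\le C$ and $|\dot y|\le Cg$. Put $v=1-16|Y-y|^2/\chi^2$. By Itô's formula, the drift of $v^2$ is at least

$$
c_\chi g^2(1-v)-C_\chi(g+g^2)v\ \ge\ c_\chi g^2-C'_\chi gv\ \ge\ -C''_\chi v^2.
$$

Stopping at the exit from the tube, we get $e^{C''_\chi t}v_t^2\ge1+\mathcal N_t$, where $\mathcal N$ is a martingale with $\mathbf E\mathcal N_N^2\le C_{\chi,N}$. Failure forces $\mathcal N_N\le-1$. The martingales of different trials are orthogonal, because they involve different Brownian motions or disjoint time intervals. Apply Chebyshev's inequality to their sum. ∎

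### 5.2 Growth of Centered Moments

For a group of $n$ particles, put $Q=n^{-1}\sum_j\Psi_2(\tilde Z^j)$. The next two lemmas hold for every control.

**Lemma 5.2.** There are $n_0$ and $C_0$ such that the following holds for $n\ge n_0$.

(a) If $Q_0>0$, then almost surely $Q_t>0$ for all $t$.

(b) If $Q\le\varepsilon$ on $[0,\zeta]$ for a stopping time $\zeta$, then $\mathbf E\mathcal A_\zeta\le C\varepsilon$.

(c) If $0<\varepsilon\le K^2$ and $T'=T+C_0(1+\log(K^2/\varepsilon))$, then

$$
\mathbf P\Big(Q_0+\mathcal A_T\ge\varepsilon,\ \sup_{t\le T'}\ell_t\le K\Big)\le e^{-cn\varepsilon/K^2}.
$$

*Proof.* As in [17], the control cancels from the drift of $\tilde Z^j$. Write the second-order part of $\mathcal L_0\Psi_2$ as $\kappa|x|^2$, where $\kappa>0$. The drift of $Q$ equals

$$
\frac1n\sum_j\Big(\mathcal L_0\Psi_2(\tilde Z^j)-\frac\kappa n|\tilde X^j|^2\Big)+\kappa\Big(1-\frac1n\Big)|\bar X-M|^2.
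$$

So for large $n$ there are $c_1\in(0,1]$ and a local martingale $\mathcal N$ with

$$
dQ\ge c_1(Q\,dt+d\mathcal A)+d\mathcal N,\qquad d[\mathcal N]\le\frac C{n^2}\sum_j|\tilde Z^j|^2|X^j-M|^2\,dt.\tag{5.1}
$$

This gives (b).

The rate of $[\mathcal N]$ is at most $CQ^2+CQ|\bar X-M|^2/n$. For large $n$, the drift of $1/Q$ is therefore at most $C/Q$. This gives (a).

While $\ell\le K$, we have $[\mathcal N]\le CK^2\mathcal A/n$. By the exponential martingale inequality, $\mathcal N_t\ge-c_1\varepsilon/4-c_1\mathcal A_t/2$ throughout this period, except with probability $e^{-cn\varepsilon/K^2}$. On the event in (c), inequality (5.1) then gives

$$
Q_t\ge\frac{c_1\varepsilon}4+c_1\int_T^tQ\qquad\text{on }[T,T'].
$$

For $C_0$ large, the resulting exponential growth contradicts $Q\le CK^2$. ∎

**Lemma 5.3.** There are $L\ge2$ and $T_1$ such that, after increasing $n_0$, every group with $n\ge n_0$ and $\ell_0>0$ satisfies

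$$
\mathbf P\Big(\sup_{t\le T_1}\ell_t\ge L\ell_0\Big)\ge2L^{-r}.
$$

*Proof.* Normalize so that $\ell_0=1$ and $\bar Z_0=0$. Some particle, say the first, has $\frac12\le|Z_0^1|\le1$. Let $\zeta_L$ be the time at which $|\Phi_tZ_0^1|$ reaches $L+1$. Since $e^{-\lambda t}\Psi_p(\Phi_tZ_0^1)$ is a submartingale,

$$
c\le CL^p\big(\mathbf P(\zeta_L\le T)+e^{-\lambda T}\big).
$$

As $p<r$, we can fix $L$ and then $T$ so that $\mathbf P(\zeta_L\le T)\ge4L^{-r}$.

Let $\zeta$ be the minimum of $T$ and the time at which $\mathcal A$ reaches $\varepsilon$. By (2.4), $\mathbf E\sup_{t\le\zeta}|\bar Z_t|^2\le C_T\varepsilon$, and hence $\mathbf E\int_0^\zeta|M|^2\le C_T\varepsilon$. By (2.5), for a small fixed $\varepsilon$,

$$
|\bar Z_t|+|Z^1_t-\Phi_tZ^1_0|\le1\qquad\text{on }[0,\zeta],
$$

except with probability $L^{-r}$. When this bound holds, $\zeta_L\le T$ and $\mathcal A_T<\varepsilon$, the diameter reaches $L$. If instead $\mathcal A_T\ge\varepsilon$, Lemma 5.2(c) shows that it reaches $L$ by a fixed time $T_1$, except with probability $L^{-r}$ for large $n$. ∎

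### 5.3 A Group Explores Before It Drifts

**Lemma 5.4.** Fix $K\ge4$ and $N>0$. Let $|M|\le K$, and let a group of $n$ particles start in the unit ball with $\ell_0>0$. Let $\zeta\le\infty$ be the first time at which a member has $|Z|=K$. Then

$$
\mathbf P\Big(\min_j|Z^j_t|<3\ \text{ for all finite }t\le\zeta+N\Big)\longrightarrow1\qquad(n\to\infty),
$$

uniformly in the control and the initial states.

*Proof.* Let $\zeta'$ be the minimum of $\zeta$ and the first time at which $Q\ge\varepsilon$. Put $u_0=0$. Let $u_{i+1}$ be the minimum of $u_i+T_1$ and the first time after $u_i$ at which $\ell=L\ell_{u_i}$. Since $\ell$ is continuous and positive, $u_i\to\infty$.

Lemma 5.3 gives $\mathbf E[\ell^r_{u_{i+1}}\mid\mathcal F_{u_i}]\ge2\ell^r_{u_i}$. Also $\ell\le2K$ before $\zeta'$. Telescoping yields

$$
\mathbf E\sum_{u_i<\zeta'}\ell_{u_i}^r\le(2KL)^r.
$$

If $u_i<\zeta'$, then $Q\le\min(\varepsilon,C\ell_{u_i}^2)$ on $[u_i,u_{i+1}\wedge\zeta']$. By Lemma 5.2(b) and (2.4), the conditional expected oscillation of $\bar Y$ on this interval is at most

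$$
C\min(\sqrt\varepsilon,\ell_{u_i})\le C\varepsilon^{(1-r)/2}\ell^r_{u_i}.
$$

Summing over $i$ gives the key estimate

$$
\mathbf E\sup_{t\le\zeta'}|\bar Y_t-\bar Y_0|\le C_K\,\varepsilon^{(1-r)/2}.
$$

By (2.3), $|\bar Z|\le\frac32$ up to time $\zeta'$, except with probability $C_K\varepsilon^{(1-r)/2}$. For small $\varepsilon$, Chebyshev's inequality then places at least half of the group in the ball of radius $2$, at each time up to $\zeta'$. This is also true if $\zeta'=0$.

Suppose $\zeta'<\infty$. By Lemma 5.2(c), $\zeta\le\zeta'+T'$ for some $T'=T'(K,\varepsilon)$, except with probability $o(1)$. Apply Lemma 5.1(a), after a dilation, to the members that lie in the ball of radius $2$ at time $\zeta'$. Except with probability $o(1)$, one of them keeps $|Z|<3$ for a further time $T'+N$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 5.4 The Swarm Does Not Collapse

**Lemma 5.5.** For every large $J$ there is an integer $N_J$ with the following property. If $S_0>0$ and the control satisfies $|M-\bar X|\le S/J^2$ at all times, then $\mathbf E\log(S_{N_J}/S_0)\ge1$.

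*Proof.* Fix $\varepsilon>0$ with $12C_0\varepsilon\le1$ and $6\varepsilon\le\lambda$. Put $T_J=\lceil\log^2J\rceil$. Steps 1–4 show that, for each $K\ge2$,

$$
\mathbf P\big(S_t<Ke^{2\varepsilon t}S_0\text{ for all }t\le T_J\big)\longrightarrow0\qquad(J\to\infty),\tag{5.2}
$$

uniformly in the control and the initial states.

Normalize so that $\bar Z_0=0$ and $S_0=J$. Let $\zeta$ be the first time at which $S_t\ge KJe^{2\varepsilon t}$. Fix $\delta>0$. In Steps 1–4, constants may depend on $K$ and $\delta$ but not on $J$.

**Step 1: the control is not large.** The process $\bar Y$ has drift of norm at most $S/J^2$, and volatility at most $CS/J$. By (2.3) and a sum over unit time intervals, $\mathbf E\sup_{t\le\zeta}e^{-3\varepsilon t}|\bar Z_t|\le C_K$. Choose $K'\ge K$ so that

$$
\zeta'=\zeta\wedge\inf\{t:|\bar Z_t|\ge K'e^{3\varepsilon t}\}
$$

equals $\zeta$ with probability at least $1-\delta$. Before $\zeta'$ we have $|M_t|\le2K'e^{3\varepsilon t}$ and $|Z^j_t|\le CJe^{3\varepsilon t}$.

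**Step 2: every subgroup is active.** We claim that there is $\eta>0$ such that, for large $J$, each fixed subgroup has activity at least $\eta$ on $[0,1]$ with probability at least $1-\delta$.

Let $\mathcal B=J^{-2}\sum_j\int_0^1|X^j-M|^2$. Each coordinate of $\bar Y$ has quadratic variation $\varsigma^2\mathcal B$ at time $1$. We have $\mathcal B\ge J^{-2}\sum_j\int_0^1|\tilde X^j|^2$. If the particles are replaced by their glides, the right side is at least $cS_0^2/J^2=c$. Applying (2.4) up to the time at which the integral defining $\mathcal B$ reaches $\eta_1$ therefore gives $\mathbf P(\mathcal B<\eta_1)\le C\eta_1$.

The drift of $\bar Y$ on $[0,1]$ tends to zero as $J\to\infty$. By Brownian time change, $\sup_{[0,1]}|\bar Y|$ is thus bounded away from $0$ in probability. The laws of $\bar Y$ in $C[0,1]$ are also tight, because $\log S$ is tame. So, with probability at least $1-\delta/4$, the path $\bar Y$ lies in a fixed compact set of non-constant paths.

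The path $\bar X$ is a continuous function of $\bar Y$. It lies in the finite-dimensional space

$$
\mathcal G=\{t\mapsto x_1+e^{-\beta t}x_2:\ x_1,x_2\in\mathbb R^d\}
$$

only if $\bar Y=\bar X+\dot{\bar X}/\beta$ is constant. Since $M-\bar X\to0$, there is $\eta_2>0$ such that $\operatorname{dist}_{L^2}(M,\mathcal G)\ge\eta_2$ with probability at least $1-\delta/2$.

If a subgroup has activity below $\eta$, then $M$ is within $\sqrt\eta$ of the subgroup's mean position in $L^2[0,1]$. By (2.4), the probability that this happens while $\operatorname{dist}_{L^2}(M,\mathcal G)\ge\eta_2$ is at most $C\eta/\eta_2^2$. The claim follows, with $\eta$ independent of the size of the subgroup.

**Step 3: many particles get ahead of the control.** Let $K''$ be a large multiple of $K_0K'$. Choose $L'$ so large that $T'=1+C_0(1+\log(L'^2/\eta))$ satisfies $2K''e^{3\varepsilon T'}\le L'$. This is possible because $6C_0\varepsilon\le\frac12$.

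Form $\lfloor J/n\rfloor$ disjoint subgroups of a large fixed size $n$. For subgroup $g$, let $\zeta_g$ be the first time at which a member has $|Z_t|\ge K''e^{3\varepsilon t}$. Step 2 and Lemma 5.2(c) give $\mathbf P(\zeta_g>T')\le2\delta$. So at least half of the subgroups have $\zeta_g\le T'$, except with probability $4\delta$.

**Step 4: one of them goes far.** If $\zeta_g\le T'$ and $\zeta_g<\zeta'$, follow that member until $\zeta'$, or until it falls back to $|Z_t|=2K_0K'e^{3\varepsilon t}$. Let $\mathcal E^g$ be the stochastic exponential of the martingale part of $d\Psi_p(Z)/\Psi_p(Z)$ over this period. It equals $1$ before the period and is constant afterwards. During the period, (2.6) gives

$$
\mathcal E^g_t\le e^{-\lambda(t-\zeta_g)}\frac{\Psi_p(Z_t)}{\Psi_p(Z_{\zeta_g})}\le CJ^pe^{-\lambda(t-\zeta_g)/2}.
$$

If the particle falls back, the first inequality gives $\mathcal E^g\le\frac14$ at that time, by the choice of $K''$.

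The $\mathcal E^g$ are orthogonal nonnegative martingales of mean $1$, bounded by $CJ^p$. Their average at time $T_J$ has variance at most $CJ^{p-1}$, so it tends to $1$ in probability. On the other hand, this average is at most $\frac12+\frac14+o(1)$ when $\zeta'>T_J$ and half of the subgroups have $\zeta_g\le T'$. Hence $\mathbf P(\zeta>T_J)\le5\delta+o(1)$, which proves (5.2).

**Step 5: growth on average.** Put $\xi_i=\log S_i-\varepsilon i$. By tameness, except with probability $C/K$, we have $\sup_{[i,i+1]}S<Ke^{\varepsilon i}S_i$ for all $i$. Together with (5.2), this gives

$$
\mathbf P\big(\xi_i\le\xi_k\text{ for }k\le i\le k+T_J\big)\le\delta_J\qquad\text{for all }k,
$$

where $\delta_J\to0$. Telescoping the sequence $\max_{k\le i\le N}\xi_i$ shows that

$$
\xi_0-\xi_N\le\sum_{k<N}(\xi_k-\xi_{k+1})_+\,\mathbf 1\Big\{\xi_k=\max_{k\le i\le N}\xi_i\Big\}.
$$

The increments have second moments bounded uniformly in $J$. By the Cauchy–Schwarz inequality,

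$$
\mathbf E\log(S_N/S_0)\ge\varepsilon N-CN\sqrt{\delta_J}-CT_J.
$$

Take $J$ large and then $N$ large. ∎

**Corollary 5.6.** For large $J$, there are $\vartheta\in(0,1]$ and a function $\Upsilon\asymp S^{-\vartheta}$ of the configuration whose drift along (1.1) is at most $-c\Upsilon+C\rho^\vartheta$. All constants may depend on $J$.

*Proof.* Replace $M$ by $\bar X$ after the first time at which $S\rho\ge c_J$. By (2.8), Lemma 5.5 applies to this auxiliary system. Since $\log S$ is tame, it gives $\mathbf E(S_{N_J}/S_0)^{-\vartheta}\le1-\vartheta/2$ for small $\vartheta$.

As $S_0\rho_0\to0$, the probability that the replacement occurs before $N_J$ tends to zero. So if $S_0\rho_0\le\varepsilon_J$, with $\varepsilon_J$ small, the Cauchy–Schwarz inequality gives the bound $1-\vartheta/4$ for (1.1). If $S_0\rho_0>\varepsilon_J$, then $\mathbf ES_{N_J}^{-\vartheta}\le CS_0^{-\vartheta}\le C\rho_0^\vartheta$. With $P_t$ the semigroup of the swarm, we conclude that

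$$
P_{N_J}S^{-\vartheta}-S^{-\vartheta}\le-\tfrac\vartheta4S^{-\vartheta}+C\rho^\vartheta.
$$

By the Markov property, the left side is the drift of the continuous function $\Upsilon=\int_0^{N_J}P_tS^{-\vartheta}\,dt$. Tameness gives $\Upsilon\asymp S^{-\vartheta}$. ∎

### 5.5 Contraction over a Round

For $x,y\in(0,\infty)^J$, put

$$
D(x,y)=\frac1J\sum_j\log^+\frac{x_j}{y_j}.
$$

This satisfies the triangle inequality. It does not increase when a map $x\mapsto b+\varepsilon x$, with $b\ge0$ and $\varepsilon>0$, is applied to both arguments. Since $R$ is a maximum of geometric means over index sets of size at least $J/2$,

$$
R(x)\le e^{2D(x,y)}R(y),\qquad R(a+\mathbf z)\le2R(\mathbf z).\tag{5.3}
$$

Say that $\Xi\ge0$ has *size* $C$ if $\mathbf Ee^{qJ\Xi}\le e^{qJC}$. In that case $\mathbf P(\Xi>C+1)\le e^{-qJ}$, and $\mathbf Ee^{48\Xi}\le e^{48C}$ when $qJ\ge48$. Quantities evaluated at infinite stopping times are set to $0$.

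Let $\Pi^j$ be positive Itô processes, with $\Pi^j$ driven by $W^j$ alone and having drift at most $g^j\Pi^j$. Suppose that $g^j\ge0$ and $\sum_j\int_0^\zeta g^j\le GJ$. Their martingale parts are orthogonal, so Itô's formula gives

$$
\mathbf E\prod_j\big(1+\Pi^j_\zeta/\Pi^j_0\big)\le(2e^G)^J.\tag{5.4}
$$

This has two consequences, with constants independent of $J$.

* **(D1)** For (1.1) and a stopping time $\zeta\le N$, the variable $D(\mathbf z_\zeta,\mathbf z_0)$ has size $C_N$. To see this, take $\Pi^j=\langle Z^j\rangle^q$.
* **(D2)** If $b\ge1$ and $|M|\le b$ on $[0,N]$, then $D(\mathbf z_N,\,b+e^{-\lambda N/q}\mathbf z_0)$ has size $C$, independent of $N$ and $b$. To see this, take $\Pi^j_t=e^{\lambda t}\Psi^b(Z^j_t)+Cb^q(e^{\lambda N}-e^{\lambda t})$, which has nonpositive drift by (2.7).

**Proposition 5.7.** There is $J_0$ such that the following holds for $J\ge J_0$. Suppose that every subgroup of at least $n_0$ particles has positive initial diameter. Then there is a stopping time $\tau\ge1$ satisfying (4.2), with constants depending on $J$.

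*Proof.* We choose a small $\chi$, then times $N$ and $N'$, then an integer $n$, and finally $J_0$. Constants in Steps 2 and 3 do not depend on $J$. Below, $a$ is the initial median.

**Step 1: the round when $a\ge1/\chi$.** Put $b=4K_*a$. Let $\zeta_*$ be the first time at which $\min_j|Z^j|\ge3a$. Before $\zeta_*$ we have $\rho\le4a$ and $|M|\le b$. In the auxiliary system, set $M=0$ afterwards.

Whenever a particle of that system lies in the annulus $K_1b\le|z|\le2K_1b$ and is not engaged in a trial, it starts one. Ties are broken by index, and only the first $n$ trials are run. Let $\tau_1\le\dots\le\tau_n$ be their starting times.

We apply Lemma 5.1(b) in units of $b$. Its target is the ball $|z|\le\chi a$, which determines $N_1$, and the trial length is

$$
N=N_1+\frac q\lambda\log\frac1\chi.
$$

Let $\tau'$ be the end of the first successful trial, or $\tau_n+N$ if there is none. Set

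$$
\tau=1\vee(\tau'\wedge\zeta_*).
$$

The third bound in (4.2) follows from the definition of $\zeta_*$ and from tameness on $[0,1]$. Step 4 shows, independently of Step 2, that $\tau<\infty$ almost surely.

**Step 2: contraction.** Split the particles with $\langle Z^j_0\rangle\le a$ into $n$ groups of nearly equal size. Apply Lemma 5.4 to each group, in units of $a$ and with $K=4K_*K_1$. Once every group has reached the annulus, all $n$ trials have started. Hence

$$
\mathbf P(\zeta_*<\infty,\ \zeta_*\le\tau_n+N)\longrightarrow0\qquad(J\to\infty).
$$

By Lemma 5.1(b), the round therefore ends before $\zeta_*$ with a successful trial, except with probability $C_\chi/n+o(1)$.

Now use (5.4) with $\Pi^j=\Psi^{K_1b}(Z^j)$. Its drift is zero in the inner ball, nonpositive beyond the annulus, and at most $C\Pi^j$ in the annulus. Before $\tau_n$, the total time spent in the annulus by all particles is at most $nN$. So, for $J\ge nN$ and every stopping time $\zeta\le\tau_n\wedge\zeta_*$,

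$$
D(\mathbf z_\zeta,\,b+\mathbf z_0)\ \text{ has size }C,\tag{5.5}
$$

where $C$ does not depend on $\chi$ or $n$.

Suppose that trial $i$ succeeds before $\zeta_*$. By (2.8), $|M|\le2K_*\chi a\le\chi b$ on $[\tau_i+N_1,\tau_i+N]$. By (5.5) and two applications of (D2), each of

$$
D(\mathbf z_{\tau_i},\,b+\mathbf z_0),\qquad D(\mathbf z_{\tau_i+N_1},\,b+\mathbf z_{\tau_i}),\qquad D\big(\mathbf z_{\tau_i+N},\,\chi(b+\mathbf z_{\tau_i+N_1})\big)
$$

is then at most $C+1$. The exceptional events have total probability at most $3ne^{-qJ}$, summed over $i\le n$. The triangle inequality and (5.3) give

$$
R_\tau\le C\chi\,R(3b+\mathbf z_0)\le C'\chi R_0,
$$

with $C'$ independent of $\chi$.

To control the remaining outcomes, apply (5.5) at $\zeta=\tau'\wedge\zeta_*\wedge\tau_n$, and then (D1), noting that $\tau\le\zeta+N$. This gives $\mathbf E(R_\tau/R_0)^{24}\le C_\chi$, independently of $n$. By the Cauchy–Schwarz inequality,

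$$
\mathbf E(R_\tau/R_0)^{12}\le(C'\chi)^{12}+C_\chi\big(1/n+o(1)\big)^{1/2}.
$$

This is at most $\frac12$ when $\chi$, $n$ and $J_0$ are chosen in that order.

**Step 3: the round when $a<1/\chi$.** Take a constant time $\tau=N'\ge1$. The last two bounds in (4.2) are then immediate. Put $b=4K_*/\chi$ and $\varepsilon=e^{-\lambda N'/q}$.

Apply Lemma 5.1(a) to the particles with $\langle Z_0^j\rangle\le a$. With probability $1-o(1)$, we have $\min_j|Z^j|<3/\chi$ on $[0,N']$, and so $|M|\le b$ there. By (D2) and (5.3), with probability $1-o(1)$,

$$
R_{N'}\le C_\chi\,R(1\vee\varepsilon\mathbf z_0).
$$

Consider the entries of $\mathbf z_0$ that define $R_0$. If a fraction at least $q/12$ of them exceed $1/\varepsilon$, then $R(1\vee\varepsilon\mathbf z_0)\le\varepsilon^{q/12}R_0$. Otherwise, $R(1\vee\varepsilon\mathbf z_0)\le(\rho_0^*)^{q/12}$. Using (D1) on the exceptional event, we obtain

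$$
\mathbf ER_{N'}^{12}\le\big(C_\chi\varepsilon^q+o(1)\big)R_0^{12}+C_\chi(\rho_0^*)^q.
$$

Choose $N'$ large and then $J_0$ large.

**Step 4: duration of the round of Step 1.** Constants may now depend on $J$. All processes are stopped at $\tau'\wedge\zeta_*$. Put

$$
H=a^{-\vartheta}\Upsilon+a^{-q}\sum_j\Psi^1(Z^j)\le\mathcal H.
$$

Since $\rho\le4a$ during the round, $H$ has drift at most $-cH+C$. Let $H_*=2C/c$, and let $\omega$ be the waiting time until $H\le H_*$ or the round ends. Optional stopping gives

$$
\mathbf Ee^{c\omega/2}\le1+H_0/H_*.\tag{5.6}
$$

When $H\le H_*$, we have $\ell\ge c/a$ and $\rho^*\le Ca$. From such a state, some particle of the auxiliary system visits the annulus within time $T_a=C\log(2a)$, with probability at least $ca^{-2}$. There are two cases.

* Some particle is not inside the inner sphere. Since $e^{\lambda t}\Psi_q$ is a supermartingale beyond the annulus, that particle visits the annulus within a bounded time with probability at least $\frac12$.
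* All particles are inside it. Then $\lceil\log_L(Ca^2)\rceil$ applications of Lemma 5.3 raise the diameter to $2K_1b$ with probability at least $ca^{-2}$.

Divide the round into an initial wait followed by cycles. Each cycle starts with $H\le H_*$, runs for time $T_a+N$, and then waits until $H\le H_*$ again. With conditional probability at least $ca^{-2}$, a cycle contains the end of a trial or the end of the round. There are at most $n$ trials, so the number $\nu$ of cycles satisfies $\mathbf P(\nu\ge i)\le Ce^{-ci/a^2}$.

At the end of the fixed part of a cycle, $H$ has conditional mean at most $H_*+C(T_a+N)$. By (5.6), the length of each cycle has conditional fourth moment at most $C\log^4(2a)$. Minkowski's inequality now gives

$$
(\mathbf E\tau^4)^{1/4}\le C\log(2+\mathcal H_0)+Ca^2\log(2a).
$$

Since $a\le R_0$, this is the second bound in (4.2). ∎

## Appendix A. The Linear Oscillator

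**Lemma A.1.** Consider (2.1) with $\sigma>0$, allowing arbitrary real friction and restoring coefficients. Let $p>0$.

(a) There is $c_p>0$ with $\mathbf E|\Phi_{t+1}z|^p\ge c_p|z|^p\,\mathbf E\|\Phi_t\|^p$ for all $t$ and $z$.

(b) If $\Lambda(p)\le0$, then $\Lambda(p')<0$ for $0<p'<p$.

*Proof.* (a) Write the equation as $dZ=\mathsf AZ\,dt+\mathsf B(dB)X$. For unit vectors $\xi$ and $z$,

$$
\operatorname{Var}(\xi\cdot\Phi_1z)=\int_0^1\big|\mathsf B^\top e^{(1-t)\mathsf A^\top}\xi\big|^2\,\mathbf E|X_t|^2\,dt.
$$

This is positive, because the analytic functions $\mathsf B^\top e^{t\mathsf A^\top}\xi$ and $\mathbf EX_t$ do not vanish identically. By compactness, $\mathbf E|\xi\cdot\Phi_1z|^p\ge c_p$. Now write $\Phi_{t+1}=\Phi'_t\Phi_1$ with independent factors, and take $\xi$ to be a top right singular vector of $\Phi'_t$.

(b) If $\Lambda(p)<0$, use Jensen's inequality. Suppose $\Lambda(p)=0$. Submultiplicativity and (a) give $1\le\mathbf E\|\Phi_t\|^p\le1/c_p$. Hence $G(z)=\liminf_t\mathbf E|\Phi_tz|^p$ is continuous, homogeneous and comparable to $|z|^p$. By Fatou's lemma, $G(\Phi_tz)$ is a supermartingale, and so

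$$
\mathbf EG(\Phi_1z)^{p'/p}\le G(z)^{p'/p}.
$$

Equality for some $z\ne0$ would force $G(\Phi_tz)$ to be constant on $[0,1]$. Then $\Phi_tz$ and its martingale part would be bounded by constants, and $X$ would be uniformly Lipschitz. But $X_{t_0}\neq0$ with positive probability for some $t_0<1$. On an $\mathcal F_{t_0}$-event of positive probability, the quadratic variation would then grow by a fixed amount after $t_0$. By Brownian time change, this contradicts boundedness.

The inequality is therefore strict, uniformly on the unit sphere. Iterating it gives $\Lambda(p')<0$. ∎

*Proof of Proposition 3.3.* (1) In the variables of Section 2.2,

$$
\mathcal L_0\big(|y|^2+|x|^2/\beta\big)=(d\varsigma^2-2)|x|^2.
$$

So $\Lambda(2)\le0$ when $d\sigma^2\le2\gamma$.

(2) The condition $\Lambda(p)<0$ is equivalent to $\mathbf E\|\Phi_T\|^p<1$ for some $T$. By Lemma A.1(a), the condition $\Lambda(p)>0$ is equivalent to $\inf_{|z|=1}\mathbf E|\Phi_Tz|^p>1$ for some $T$. Both conditions are therefore open in the coefficients. So is $0<s<1$, which means that $\Lambda(q)<0<\Lambda(1)$ for some $q\in(0,1)$.

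Measure time in units of $(m/\sigma)^{2/3}$. As $\sigma\to\infty$, the coefficients of (2.1) converge to those of $dX=V\,dt$, $dV=(dB)X$. This limit has $\det\Phi_t=1$, so $\Lambda(1/2)\ge0$, and Lemma A.1(b) gives $\Lambda(1)>0$. Thus $\Lambda(1)>0$ for all large $\sigma$.

Let $\sigma_*$ be the largest $\sigma$ with $\Lambda(1)\le0$. It is positive by (1). At $\sigma_*$ we have $\Lambda(1/2)<0$. Hence $\Lambda(1/2)<0<\Lambda(1)$ for $\sigma$ slightly above $\sigma_*$.

(3) Put $\xi=x/\sqrt\beta=\varrho\sin\phi$ and $y=\varrho\cos\phi$. Then

$$
\mathcal L_0=\sqrt\beta\,\partial_\phi+\beta\mathcal L',\qquad\mathcal L'=\tfrac12\varsigma^2\xi^2\partial_y^2-\xi\partial_\xi.
$$

We have $\mathcal L'\varrho^p=g(\phi)\varrho^p$, where

$$
g=p\sin^2\phi\,\Big(\tfrac12\varsigma^2\big(1+(p-2)\cos^2\phi\big)-1\Big).
$$

The mean of $g$ is $\bar g=p(\varsigma^2(p+2)-8)/16$. Choose a periodic function $h$ with $h'=\bar g-g$. Then

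$$
\mathcal L_0\big[\varrho^p(1+\sqrt\beta\,h)\big]=\beta\big(\bar g+O(\sqrt\beta)\big)\varrho^p.
$$

If $\bar g\ne0$ and $\beta=\gamma^2/m$ is small, $\Lambda(p)$ therefore has the sign of $\bar g$. This sign changes at $p=8\gamma/\sigma^2-2$. ∎
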